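# A SHORT PROOF OF CONJUGATE DUALITY IN STOCHASTIC CONTROLS WITH DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Wang, Hodge and Le on stochastic convex and control problems with discrete and exponential moving average delays. One identity, obtained from Fubini's theorem and the Itô isometry, reduces each theorem to a pointwise minimization. For lower semicontinuous costs with the usual measurability and integrability properties, it gives the conditions for optimality and, if the costs are adapted, the expression for the dual problem. Convexity is not needed for either result, whereas adaptedness, which is implicit in the original proof, cannot be omitted from the second. Under the original Lipschitz, growth and differentiability hypotheses, with a convex terminal cost, the same identity gives the two maximum principles: one for compact control sets and one for concave Hamiltonians.

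*Keywords:* Anticipated backward stochastic differential equation; conjugate function; stochastic delay differential equation; stochastic maximum principle

2020 Mathematics Subject Classification: Primary 93E20; Secondary 49N15

## 1. Introduction

When the dynamics of a controlled system depend on its past, a change in the present state is felt again after a lag. The adjoint process, which prices such a change, must therefore look ahead. For stochastic delay differential equations (SDDEs) it solves an anticipated backward stochastic differential equation (BSDE), of the kind introduced by Peng and Yang [14]. Maximum principles in this form can be found in [5] and [12] and, for more general delays, in [7] and [10]. The usual proof of sufficiency applies the Itô formula to the product of the state and the adjoint process. It then exploits concavity, either through a derivative in the control or, as in [19, Chapter 3], through generalized gradients.

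Conjugate duality explains where the adjoint equation comes from. It was developed by Rockafellar [16] for deterministic problems, by Bismut [2] for stochastic problems, and by Tsoutsinos and Vinter [17] for deterministic problems with delay. Wang, Hodge and Le [18] treated randomness and delay together. To compute the dual problem they use the Itô formula and Rockafellar's theorem [15] on conjugate integral functionals over decomposable spaces. To reach the maximum principles they verify that the control problem satisfies the assumptions of their convex theory, using a minimax theorem for its convexity. The interchange of infimum and integral behind Rockafellar's theorem is also the basis of the discrete-time theory in [13]; see [3] for a general form of it.

In this paper we prove all seven theorems of [18], keeping their numbers. Each dual variable determines a linear expression in the trajectory whose expectation is the same for every trajectory (Proposition 3.1). We add this expression to the cost and minimize separately at each $(\omega,t)$. The minimum value gives the dual function, its attainment is the condition for optimality, and its first-order condition is the adjoint equation. The proof is simpler in four respects.

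(i) The basic identity needs no Itô formula, and hence no localization of stochastic integrals.

(ii) Minimization over a ball, followed by monotone convergence, replaces the theory of convex integral functionals. Neither convexity nor biconjugation is used.

(iii) The control problem is compared directly with the pointwise minimum. This removes both the minimax theorem and the verification of the assumptions of the convex theory.

(iv) A single convex combination replaces generalized gradients, without requiring a derivative in the control.

Besides elementary martingale theory and the Itô isometry, we quote three results. The martingale representation theorem defines the dual process, the measurable projection theorem makes the dual integrand measurable, and the existence theorem for Lipschitz SDDEs defines the state. Thus each already has a role in formulating the problem. No result of [18] is used.

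Several ingredients are classical. Adding a term whose integral is independent of the trajectory is the device of Carathéodory and Krotov (see [8]). Proposition 3.1 collects formulae derived by Itô calculus in [18], and the last step in the proof of Theorem 3.2 is that of [2] and [18]. BSDEs are treated through conditional expectations in [9]. The selection in Lemma 3.1 is in the manner of Filippov [6], and the interchange rule that we deduce from it is Rockafellar's. Inequality (4.8) is a form of the concave envelope theorem [1], for which an elementary argument appears in [11, Corollary 3]. Our contribution is the short, self-contained route through these ideas.

One hypothesis calls for comment. The measurability assumption printed in [18] allows the costs to anticipate the Brownian motion. The proof of Theorem 3.1 there implicitly excludes this, since its spaces of processes are decomposable only with respect to progressive sets. Example 3.1 shows that the theorem can fail for anticipating costs, so we state adaptedness explicitly in it. None of the other six theorems needs an additional hypothesis.

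Section 2 sets out the primal problem, and Section 3 proves the two duality theorems. Section 4 treats control problems with discrete delay, and Section 5 adds the exponential moving average.

## 2. The primal problem with discrete delay

Fix $0<\delta<T$. Let $B$ be an $m$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $\{\mathcal F(t)\}$. The abbreviation 'a.e.' refers to $\mathrm d\mathbb P\otimes\mathrm dt$. Write $\mathcal F^*$ for the completion of $\mathcal F\otimes\mathcal B([0,T])$, and $\mathcal P$ for the $\sigma$-field generated by the progressive sets and the null sets of $\mathcal F^*$. A $\mathcal P$-measurable process agrees a.e. with a progressive one, and we identify the two.

Let $\mathbb L^2$ be the space of square-integrable $\mathcal F(T)$-measurable random vectors. Let $\mathbb L^{2\infty}$, $\mathbb L^{21}$ and $\mathbb L^{22}$ be the spaces of progressive processes $X$ for which, respectively,

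$$\mathbb E\Big[\operatorname*{ess\,sup}_{t\le T}|X(t)|^2\Big],\qquad \mathbb E\Big[\Big(\int_0^T|X(t)|\,\mathrm dt\Big)^2\Big],\qquad \mathbb E\int_0^T|X(t)|^2\,\mathrm dt$$

is finite. These quantities are the squares of the norms. We write $\langle\!\langle X,Y\rangle\!\rangle=\mathbb E\int_0^T\langle X(t),Y(t)\rangle\,\mathrm dt$. This integral converges absolutely on $\mathbb W\times\mathbb W^*$, where

$$\mathbb W=\mathbb L^{2\infty}\times\mathbb L^{2\infty}\times\mathbb L^{21}\times\mathbb L^{22},\qquad \mathbb W^*=\mathbb L^{21}\times\mathbb L^{21}\times\mathbb L^{2\infty}\times\mathbb L^{22}$$

consist of processes with values in $\mathbb R^d=\mathbb R^n\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times m}$.

Fix a continuous function $x_0\colon[-\delta,0]\to\mathbb R^n$. A pair $(\dot X,H_X)\in\mathbb X=\mathbb L^{21}\times\mathbb L^{22}$ stands for the process which equals $x_0$ on $[-\delta,0]$ and satisfies

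$$X(t)=x_0(0)+\int_0^t\dot X(s)\,\mathrm ds+\int_0^tH_X(s)\,\mathrm dB(s),\qquad t\in[0,T].$$

Put $X_\delta(t)=X(t-\delta)$ and $Z_X=(X,X_\delta,\dot X,H_X)$. By Doob's inequality, $Z_X\in\mathbb W$ and $X(T)\in\mathbb L^2$.

The costs are functions $L\colon\Omega\times[0,T]\times\mathbb R^d\to\mathbb R\cup\{\infty\}$ and $l\colon\Omega\times\mathbb R^n\to\mathbb R\cup\{\infty\}$. Suppressing $\omega$, we set

$$I_L(W)=\mathbb E\int_0^TL(t,W(t))\,\mathrm dt,\qquad J_l(\zeta)=\mathbb E[l(\zeta)].$$

**Assumption 2.1.** *The functions $L$ and $l$ are lower semicontinuous in their Euclidean variables, and are measurable for $\mathcal F^*\otimes\mathcal B(\mathbb R^d)$ and $\mathcal F\otimes\mathcal B(\mathbb R^n)$, respectively.*

**Assumption 2.2.** *There are $W^*\in\mathbb W^*$, $\zeta^*\in\mathbb L^2$, an integrable process $\tau$ and an integrable random variable $\vartheta$ such that, outside null sets,*

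$$L(t,w)\ge\langle w,W^*(t)\rangle-\tau(t)\quad\text{for all }w,\qquad l(x)\ge\langle x,\zeta^*\rangle-\vartheta\quad\text{for all }x.$$

Thus $I_L$ and $J_l$ are well defined on $\mathbb W$ and $\mathbb L^2$, and their integrands have integrable negative parts.

**Assumption 2.3.** *There are $W_0\in\mathbb W$ and $\zeta_0\in\mathbb L^2$ with $I_L(W_0)<\infty$ and $J_l(\zeta_0)<\infty$.*

These conditions follow from Assumptions 2.1–2.3 of [18], which also require convexity. We call $L$ and $l$ *adapted* if Assumption 2.1 holds with $\mathcal P$ and $\mathcal F(T)$ in place of $\mathcal F^*$ and $\mathcal F$.

**Definition 2.1.** The primal problem is to minimize $\Phi(X)=I_L(Z_X)+J_l(X(T))$ over $\mathbb X$. A minimizer is called *optimal* if its value is finite.

For $(\theta,\xi,\eta)\in\mathbb L^2\times\mathbb L^{2\infty}\times\mathbb L^{2\infty}$, the perturbed cost and its optimal value are

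$$F_{\theta,\xi,\eta}(X)=I_L(Z_X+(\xi,\eta,0,0))+J_l(X(T)-\theta),\qquad \phi(\theta,\xi,\eta)=\inf_{X\in\mathbb X}F_{\theta,\xi,\eta}(X).$$

The conjugate of $\phi$ is defined on $\mathbb D=\mathbb L^2\times\mathbb L^{21}\times\mathbb L^{21}$ by

$$\phi^*(\theta^*,\xi^*,\eta^*)=\sup_{\theta,\xi,\eta}\big\{\mathbb E\langle\theta,\theta^*\rangle+\langle\!\langle\xi,\xi^*\rangle\!\rangle+\langle\!\langle\eta,\eta^*\rangle\!\rangle-\phi(\theta,\xi,\eta)\big\}.$$

## 3. Duality and optimality

### 3.1. A pairing identity and measurable minimizers

For $\dot Q\in\mathbb L^{21}$, let $S\dot Q$ be a progressive version of

$$(S\dot Q)(t)=\mathbb E[\dot Q(t+\delta)\mathbf 1_{[0,T-\delta]}(t)\mid\mathcal F(t)].$$

Then $S\dot Q\in\mathbb L^{21}$. Indeed, for a bounded random variable $\gamma\ge0$, conditioning and Doob's inequality give

$$\mathbb E\Big[\gamma\int_0^T|S\dot Q|\,\mathrm dt\Big]\le\mathbb E\int_0^{T-\delta}\mathbb E[\gamma\mid\mathcal F(t)]\,|\dot Q(t+\delta)|\,\mathrm dt\le2\|\gamma\|_2\|\dot Q\|_{21},$$

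and we may take $\gamma=j\wedge\int_0^T|S\dot Q|\,\mathrm dt$ and let $j\to\infty$.

A *dual variable* is a triple $(P_T,\dot P,\dot Q)\in\mathbb D$, abbreviated to $(P,\dot Q)$. By the martingale representation theorem, every element of $\mathbb L^2$ is its mean plus the stochastic integral of a unique element of $\mathbb L^{22}$. We may therefore define $P\in\mathbb L^{2\infty}$ and $H_P\in\mathbb L^{22}$ by

$$P(t)=\mathbb E\Big[P_T-\int_t^T\dot P\,\mathrm ds\Bigm|\mathcal F(t)\Big],\qquad P_T-\int_0^T\dot P\,\mathrm ds=P(0)+\int_0^TH_P\,\mathrm dB.\tag{3.1}$$

Equivalently, $(P,H_P)$ is the unique solution in these spaces of

$$\mathrm dP=\dot P\,\mathrm dt+H_P\,\mathrm dB,\qquad P(T)=P_T.\tag{3.2}$$

With the dual variable we associate a process $\Pi\in\mathbb W^*$ and a number $c$:

$$\Pi=(\dot P-S\dot Q,\ \dot Q,\ P,\ H_P),\qquad c=\langle x_0(0),P(0)\rangle-\mathbb E\int_0^\delta\langle x_0(t-\delta),\dot Q(t)\rangle\,\mathrm dt.$$

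**Proposition 3.1.** *For every dual variable and every $X\in\mathbb X$,*

$$\mathbb E\langle X(T),P_T\rangle-\langle\!\langle Z_X,\Pi\rangle\!\rangle=c.\tag{3.3}$$

*Proof.* On $[0,T]$ write $X=A+N$, where $A(t)=\int_0^t\dot X\,\mathrm ds$ and $N(t)=x_0(0)+\int_0^tH_X\,\mathrm dB$. All the integrals below converge absolutely by the Cauchy–Schwarz inequality. Fubini's theorem and the first formula in (3.1) give

$$\mathbb E\langle A(T),P_T\rangle-\langle\!\langle A,\dot P\rangle\!\rangle=\mathbb E\int_0^T\Big\langle\dot X(t),P_T-\int_t^T\dot P\,\mathrm ds\Big\rangle\mathrm dt=\langle\!\langle\dot X,P\rangle\!\rangle.$$

Since $N(t)=\mathbb E[N(T)\mid\mathcal F(t)]$, the second formula in (3.1) and the Itô isometry give

$$\mathbb E\langle N(T),P_T\rangle-\langle\!\langle N,\dot P\rangle\!\rangle=\mathbb E\Big\langle N(T),P_T-\int_0^T\dot P\,\mathrm ds\Big\rangle=\langle x_0(0),P(0)\rangle+\langle\!\langle H_X,H_P\rangle\!\rangle.$$

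Shifting time by $\delta$ and conditioning gives

$$\langle\!\langle X_\delta,\dot Q\rangle\!\rangle-\langle\!\langle X,S\dot Q\rangle\!\rangle=\mathbb E\int_0^\delta\langle x_0(t-\delta),\dot Q(t)\rangle\,\mathrm dt.$$

Add the first two equations and subtract the third. □

Let $(\Xi,\mathcal A,\nu)$ be a complete finite measure space and let $K\subset\mathbb R^k$ be closed. The measurable projection theorem [4, Theorem III.23] states that every set in $\mathcal A\otimes\mathcal B(K)$ projects onto a set in $\mathcal A$. In particular, $\inf_{w\in K}f(\cdot,w)$ is measurable whenever $f$ is jointly measurable.

**Lemma 3.1.** *Let $K$ be nonempty and compact, and let $f\colon\Xi\times K\to\mathbb R\cup\{\infty\}$ be jointly measurable and lower semicontinuous on $K$. Then there is a measurable $\bar w\colon\Xi\to K$ such that $\bar w(s)$ minimizes $f(s,\cdot)$ for every $s$.*

*Proof.* The set $\Gamma_0=\{(s,w):f(s,w)=\inf f(s,\cdot)\}$ is measurable and has nonempty compact sections. For $i=1,\dots,k$, put

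$$\bar w_i(s)=\min\{w_i:(s,w)\in\Gamma_{i-1}\},\qquad\Gamma_i=\{(s,w)\in\Gamma_{i-1}:w_i=\bar w_i(s)\}.$$

Inductively, $\bar w_i$ is measurable by projection, and $\Gamma_i$ is measurable with nonempty compact sections. The set $\Gamma_k\subset\Gamma_0$ is the graph of $\bar w$. □

### 3.2. The expression for the dual function

Let $L^*(t,\pi)=\sup_w\{\langle w,\pi\rangle-L(t,w)\}$, and define $l^*$ likewise. Given a dual variable, introduce the modified costs

$$\tilde L(t,w)=L(t,w)-\langle w,\Pi(t)\rangle,\qquad\tilde l(x)=l(x)+\langle x,P_T\rangle.$$

Their pointwise infima are

$$\inf\tilde L(t,\cdot)=-L^*(t,\Pi(t)),\qquad\inf\tilde l=-l^*(-P_T).\tag{3.4}$$

Under Assumptions 2.1–2.3 these infima are measurable, by projection, and are bounded above by the integrable functions $\tilde L(t,W_0(t))$ and $\tilde l(\zeta_0)$. Hence the following function takes values in $\mathbb R\cup\{\infty\}$.

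**Definition 3.1.** The dual problem is to minimize

$$\Psi(P,\dot Q)=I_{L^*}(\Pi)+J_{l^*}(-P_T)+c$$

over $\mathbb D$. A minimizer is called *optimal* if its value is finite.

Since $P(0)=\mathbb E[P_T-\int_0^T\dot P\,\mathrm dt]$, this is the function in [18, Equation (3.10)].

**Theorem 3.1.** *Let $L$ and $l$ be adapted and satisfy Assumptions 2.1–2.3. For $(\theta^*,\xi^*,\eta^*)\in\mathbb D$, put $P_T=\theta^*$, $\dot P=\xi^*+S\eta^*$ and $\dot Q=\eta^*$. Then*

$$\phi^*(\theta^*,\xi^*,\eta^*)=\Psi(P,\dot Q).$$

*Proof.* Here $\Pi=(\xi^*,\eta^*,P,H_P)$. With $W=Z_X+(\xi,\eta,0,0)$ and $\zeta=X(T)-\theta$, identity (3.3) gives

$$F_{\theta,\xi,\eta}(X)-\mathbb E\langle\theta,\theta^*\rangle-\langle\!\langle\xi,\xi^*\rangle\!\rangle-\langle\!\langle\eta,\eta^*\rangle\!\rangle=I_{\tilde L}(W)+J_{\tilde l}(\zeta)-c.$$

As $(X,\theta,\xi,\eta)$ varies, $(W,\zeta)$ runs through all of $\mathbb W\times\mathbb L^2$. Therefore

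$$-\phi^*(\theta^*,\xi^*,\eta^*)=\inf_{\mathbb W}I_{\tilde L}+\inf_{\mathbb L^2}J_{\tilde l}-c,\tag{3.5}$$

where neither infimum is $+\infty$, by Assumption 2.3.

By (3.4), $\inf I_{\tilde L}\ge-I_{L^*}(\Pi)$. For the reverse inequality, Lemma 3.1 provides a $\mathcal P$-measurable minimizer $w^j(t)$ of $\tilde L(t,W_0(t)+w)$ over the ball $|w|\le j$. As $w^j$ is bounded, $W_0+w^j\in\mathbb W$. The minimum values lie below $\tilde L(t,W_0(t))$ and decrease to $\inf\tilde L(t,\cdot)$ as $j\to\infty$. By monotone convergence, $I_{\tilde L}(W_0+w^j)\downarrow-I_{L^*}(\Pi)$.

The same argument on $(\Omega,\mathcal F(T),\mathbb P)$, with balls centred at $\zeta_0$, gives $\inf J_{\tilde l}=-J_{l^*}(-P_T)$. Thus the right-hand side of (3.5) is $-\Psi(P,\dot Q)$. □

**Example 3.1.** Adaptedness cannot be omitted. Take $n=m=1$, $x_0=0$, $l(x)=x^2$ and

$$L(t,w)=|w-(\sin B(T),0,0,0)|^2.$$

These costs are convex, continuous and nonnegative, and $L(t,0)\le1$, so they satisfy the assumptions as printed in [18]. At the zero dual variable, $\Psi=0$. However, every $W\in\mathbb W$ satisfies

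$$I_L(W)\ge\int_0^T\mathbb E\big[\operatorname{var}(\sin B(T)\mid\mathcal F(t))\big]\,\mathrm dt>0.$$

Hence $\phi^*(0,0,0)=-\inf\phi<0$.

### 3.3. Conditions for optimality

**Theorem 3.2.** *Under Assumptions 2.1–2.3,*

$$\Phi(X)+\Psi(P,\dot Q)\ge0\quad\text{on }\mathbb X\times\mathbb D.\tag{3.6}$$

*For $\bar X\in\mathbb X$ and $(P,\dot Q)\in\mathbb D$, the following are equivalent.*

(i) *$\Phi(\bar X)+\Psi(P,\dot Q)=0$.*

(ii) *$\bar X$ and $(P,\dot Q)$ are optimal for the primal and dual problems, and equality is attained in (3.6).*

(iii) *The following two equalities hold:*

$$L(t,Z_{\bar X}(t))+L^*(t,\Pi(t))-\langle Z_{\bar X}(t),\Pi(t)\rangle=0\quad\text{a.e.},\tag{3.7}$$

$$l(\bar X(T))+l^*(-P_T)+\langle\bar X(T),P_T\rangle=0\quad\text{a.s.}\tag{3.8}$$

*Proof.* By (3.3), $\Phi(X)=I_{\tilde L}(Z_X)+J_{\tilde l}(X(T))-c$. All the integrands here and in $\Psi$ have integrable negative parts, so we may add them and use (3.4):

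$$\Phi(X)+\Psi(P,\dot Q)=\mathbb E\int_0^T\big[\tilde L(t,Z_X(t))-\inf\tilde L(t,\cdot)\big]\,\mathrm dt+\mathbb E\big[\tilde l(X(T))-\inf\tilde l\,\big].$$

Both brackets are nonnegative, and for $X=\bar X$ they are the left-hand sides of (3.7) and (3.8). This proves (3.6) and the equivalence of (i) and (iii).

If (i) holds, both of its terms are finite, and (3.6) shows that neither can be decreased. This gives (ii). If (ii) holds, the minimum of $\Phi+\Psi$ is zero and the given pair attains it, which is (i). □

## 4. The control problem with discrete delay

Let $\mathbb U\subset\mathbb R^r$ be nonempty and convex, and let $\mathcal U$ be the set of progressive $\mathbb U$-valued processes. Write $v=(x,y)\in\mathbb R^{2n}$ and $Y=(X,X_\delta)$. The state associated with $u\in\mathcal U$ solves

$$\mathrm dX(t)=b(t,Y(t),u(t))\,\mathrm dt+\sigma(t,Y(t),u(t))\,\mathrm dB(t),\qquad X=x_0\text{ on }[-\delta,0].\tag{4.1}$$

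A control is *optimal* if it minimizes

$$J(u)=\mathbb E\Big[\int_0^TG(t,Y(t),u(t))\,\mathrm dt+g(X(T))\Big]$$

over $\mathcal U$. We work under the hypotheses of [18].

**Hypothesis 4.1.** The coefficients $b$ and $\sigma$ are continuous, are Lipschitz in $v$ uniformly in $(t,u)$, and are bounded on $\{v=0\}$.

**Hypothesis 4.2.** The costs $G$ and $g$ are continuous and bounded below, and $g$ is convex. For some constant $C$, we have $G(t,v,u)\le C(1+|v|^2)$ and $g(x)\le C(1+|x|^2)$.

Under Hypothesis 4.1, equation (4.1) has a unique strong solution for each $u\in\mathcal U$, and this solution lies in $\mathbb L^{22}$ (see [5, Theorem 2.2]). By linear growth, so do its drift and diffusion coefficients. Hence $X\in\mathbb X$, and $J(u)$ is finite by Hypothesis 4.2.

### 4.1. Reduction to a pointwise problem

The Hamiltonian is

$$\mathcal H(t,v,u,p,h)=\langle b(t,v,u),p\rangle+\langle\sigma(t,v,u),h\rangle-G(t,v,u).$$

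Given a dual variable, put

$$\Lambda(t,v,u)=\langle x,\dot P(t)-S\dot Q(t)\rangle+\langle y,\dot Q(t)\rangle+\mathcal H(t,v,u,P(t),H_P(t)).$$

If $X$ is the state associated with $u$, then

$$\Lambda(t,Y(t),u(t))=\langle Z_X(t),\Pi(t)\rangle-G(t,Y(t),u(t))\quad\text{a.e.}\tag{4.2}$$

**Proposition 4.1.** *Assume Hypotheses 4.1 and 4.2, and let $\bar u\in\mathcal U$ have state $\bar X$. Suppose that, for some dual variable,*

$$(\bar Y(t),\bar u(t))\text{ maximizes }\Lambda(t,\cdot,\cdot)\text{ a.e.},\qquad\bar X(T)\text{ minimizes }g+\langle\cdot,P_T\rangle\text{ a.s.}\tag{4.3}$$

*Then $\bar u$ is optimal.*

*Proof.* By (3.3) and (4.2), every $u\in\mathcal U$ satisfies

$$J(u)=\mathbb E\big[g(X(T))+\langle X(T),P_T\rangle\big]-\mathbb E\int_0^T\Lambda(t,Y(t),u(t))\,\mathrm dt-c.$$

By (4.3), the right-hand side is smallest at $\bar u$. □

The primal costs attached to the control problem in [18] are $l=g$ and

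$$L(t,v,z,h)=\inf\{G(t,v,u):u\in\mathbb U,\ b(t,v,u)=z,\ \sigma(t,v,u)=h\},\tag{4.4}$$

with $\inf\varnothing=\infty$. Directly from this definition,

$$L^*(t,\Pi(t))=\sup_{v,u}\Lambda(t,v,u).\tag{4.5}$$

Conditions (3.7) and (3.8) are pointwise, so they make sense for these costs without any check of Assumptions 2.1–2.3.

### 4.2. The maximum principles

For a control $\bar u$ with state $\bar X$, the adjoint equation for $(P,H_P)\in\mathbb L^{2\infty}\times\mathbb L^{22}$ is the anticipated BSDE

$$\mathrm dP=-\{\bar{\mathcal H}_x+S\bar{\mathcal H}_y\}\,\mathrm dt+H_P\,\mathrm dB,\qquad P(T)=-g_x(\bar X(T)).\tag{4.6}$$

Here the subscripts $x$ and $y$ denote partial gradients, and the bar on $\mathcal H$ denotes evaluation at $(t,\bar Y(t),\bar u(t),P(t),H_P(t))$. The maximum condition is

$$\bar{\mathcal H}(t)=\max_{u\in\mathbb U}\mathcal H(t,\bar Y(t),u,P(t),H_P(t))\quad\text{a.e.}\tag{4.7}$$

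**Theorem 4.1.** *Assume Hypotheses 4.1 and 4.2. Let $\mathbb U$ be compact, let $b$, $\sigma$ and $G$ be continuously differentiable in $v$, and let $g$ be continuously differentiable. Suppose that $\bar X\in\mathbb X$ and $(P,\dot Q)\in\mathbb D$ satisfy (3.7) and (3.8), with $L$ given by (4.4) and $l=g$. Then there is an optimal control $\bar u$ such that*

(i) *$\bar X$ is the unique strong solution of (4.1) for $\bar u$;*

(ii) *$(P,H_P)$ solves (4.6);*

(iii) *the maximum condition (4.7) holds.*

*Proof.* Define $f(\omega,t,u)$ to be $G(t,\bar Y(t),u)$ if

$$b(t,\bar Y(t),u)=\dot{\bar X}(t)\quad\text{and}\quad\sigma(t,\bar Y(t),u)=H_{\bar X}(t),$$

and to be $\infty$ otherwise. This function is $\mathcal P\otimes\mathcal B(\mathbb U)$-measurable and lower semicontinuous in $u$, so Lemma 3.1 gives a minimizer $\bar u\in\mathcal U$. The minimum value is $L(t,Z_{\bar X}(t))$, which is finite a.e. by (3.7). Hence (i) holds, and $L(t,Z_{\bar X}(t))=G(t,\bar Y(t),\bar u(t))$ a.e.

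By (4.2) and (4.5), conditions (3.7) and (3.8) now say exactly that (4.3) holds. Thus $\bar u$ is optimal. Varying $u$ alone in (4.3) gives (iii). Setting the gradients in the state variables to zero gives

$$\dot P-S\dot Q=-\bar{\mathcal H}_x,\qquad\dot Q=-\bar{\mathcal H}_y,\qquad P_T=-g_x(\bar X(T)).$$

Substitution in (3.2) gives (ii). □

The convexity of $L$, assumed in [18, Theorem 4.1], was not needed.

**Theorem 4.2.** *Assume Hypotheses 4.1 and 4.2 and the differentiability conditions of Theorem 4.1; the set $\mathbb U$ need not be compact. Let $\bar u\in\mathcal U$ have state $\bar X$, and let $(P,H_P)\in\mathbb L^{2\infty}\times\mathbb L^{22}$ satisfy (4.6) and (4.7). If $\mathcal H(t,\cdot,\cdot,P(t),H_P(t))$ is concave on $\mathbb R^{2n}\times\mathbb U$ a.e., then $\bar u$ is optimal.*

*Proof.* Fix $(\omega,t)$ outside a null set. Write $f$ for the concave function in the statement, $(\bar v,\bar u)$ for $(\bar Y(t),\bar u(t))$, and $D$ for $(\bar{\mathcal H}_x,\bar{\mathcal H}_y)$. Take any $(v,u)$ and $\varepsilon>0$. The convex combination of $(\bar v-\varepsilon(v-\bar v),\bar u)$ and $(v,u)$ with weights in the ratio $1:\varepsilon$ has first component $\bar v$. Concavity and (4.7) therefore give

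$$f(\bar v-\varepsilon(v-\bar v),\bar u)+\varepsilon f(v,u)\le(1+\varepsilon)f(\bar v,\bar u).$$

Subtracting $f(\bar v,\bar u)$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain

$$f(v,u)-\langle D,v\rangle\le f(\bar v,\bar u)-\langle D,\bar v\rangle.\tag{4.8}$$

This inequality also bounds $D$. If $D\ne0$, take $u=\bar u$ and $v=\bar v-\rho D/|D|$, where $\rho=1+|\bar v|$. By the growth bounds in Hypotheses 4.1 and 4.2,

$$\rho|D|\le f(\bar v,\bar u)-f(v,\bar u)\le C'\rho\,\big(\rho+|P(t)|+|H_P(t)|\big)$$

for a constant $C'$. Hence the process $D$ belongs to $\mathbb L^{22}\subset\mathbb L^{21}$.

It follows that $P_T=P(T)$, $\dot Q=-\bar{\mathcal H}_y$ and $\dot P=-\bar{\mathcal H}_x+S\dot Q$ form a dual variable. By (4.6), the corresponding solution of (3.2) is the given $(P,H_P)$. For this dual variable $\Lambda=f-\langle D,v\rangle$, so (4.8) is the first condition in (4.3). The second holds because $g$ is convex and $P_T=-g_x(\bar X(T))$. Proposition 4.1 completes the proof. □

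## 5. Adding an exponential moving average delay

Fix $\lambda\in\mathbb R$ and let $X_a(t)=\int_{-\delta}^0\mathrm e^{\lambda s}X(t+s)\,\mathrm ds$. Differentiating $X_a(t)=\int_{t-\delta}^t\mathrm e^{\lambda(s-t)}X(s)\,\mathrm ds$ shows that $X_a$ is the unique solution of

$$\mathrm dV=(X-\lambda V-\mathrm e^{-\lambda\delta}X_\delta)\,\mathrm dt,\qquad V(0)=V_0:=\int_{-\delta}^0\mathrm e^{\lambda s}x_0(s)\,\mathrm ds.\tag{5.1}$$

As in [18], we treat $V$ as a second state variable. We give it the constant initial path $V_0$.

For the primal problem, $V$ is the process determined by an arbitrary $(\dot V,H_V)\in\mathbb X$. A dual variable now includes a further pair $(P_T^a,\dot P^a)\in\mathbb L^2\times\mathbb L^{21}$, which determines $(P^a,H_{P^a})$ through (3.1). Put

$$Z_{X,V}=(X,V,X_\delta,\dot X,\dot V,H_X,H_V),\qquad\Pi_a=(\dot P-S\dot Q,\dot P^a,\dot Q,P,P^a,H_P,H_{P^a}),$$

and $c_a=c+\langle V_0,P^a(0)\rangle$. For costs $L_a$ and $l_a$ in the enlarged variables, the primal and dual functions are

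$$\Phi_a(X,V)=I_{L_a}(Z_{X,V})+J_{l_a}(X(T),V(T)),$$

$$\Psi_a(P,P^a,\dot Q)=I_{L_a^*}(\Pi_a)+J_{l_a^*}(-P_T,-P_T^a)+c_a.$$

**Theorem 5.1.** *Let $L_a$ and $l_a$ satisfy Assumptions 2.1–2.3 in the enlarged variables. For $(\bar X,\bar V)\in\mathbb X\times\mathbb X$ and a dual variable $(P,P^a,\dot Q)$, the following are equivalent.*

(i) *$\Phi_a(\bar X,\bar V)+\Psi_a(P,P^a,\dot Q)=0$.*

(ii) *$(\bar X,\bar V)$ and $(P,P^a,\dot Q)$ are optimal for $\Phi_a$ and $\Psi_a$, and $\inf\Phi_a=-\inf\Psi_a$.*

(iii) *The following two equalities hold:*

$$L_a(t,Z_{\bar X,\bar V}(t))+L_a^*(t,\Pi_a(t))-\langle Z_{\bar X,\bar V}(t),\Pi_a(t)\rangle=0\quad\text{a.e.},$$

$$l_a(\bar X(T),\bar V(T))+l_a^*(-P_T,-P_T^a)+\langle(\bar X(T),\bar V(T)),(P_T,P_T^a)\rangle=0\quad\text{a.s.}$$

*Proof.* Apply Proposition 3.1 to $V$ and the triple $(P_T^a,\dot P^a,0)$, and add the result to (3.3). This gives

$$\mathbb E\langle(X(T),V(T)),(P_T,P_T^a)\rangle-\langle\!\langle Z_{X,V},\Pi_a\rangle\!\rangle=c_a.$$

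Hence, at any pair of arguments, $\Phi_a+\Psi_a$ is the sum of the integrals of the two nonnegative expressions in (iii). The equivalences follow exactly as in Theorem 3.2. □

For the control problem, let $b$, $\sigma$ and $G$ be functions of $(t,x,y,z,u)$, where $(x,y,z)$ now stands for $(X,X_a,X_\delta)$, and let $g$ be a function of $(x,y)$. The state equation and the cost are

$$\mathrm dX=b(t,X,X_a,X_\delta,u)\,\mathrm dt+\sigma(t,X,X_a,X_\delta,u)\,\mathrm dB,\qquad X=x_0\text{ on }[-\delta,0],\tag{5.2}$$

$$J_a(u)=\mathbb E\Big[\int_0^TG(t,X,X_a,X_\delta,u)\,\mathrm dt+g(X(T),X_a(T))\Big].$$

By (5.1), this is a problem of the form (4.1) for the $2n$-dimensional state $(X,V)$, with coefficients

$$\hat b=(b,\ x-\lambda y-\mathrm e^{-\lambda\delta}z),\qquad\hat\sigma=(\sigma,0).$$

Nothing in this enlarged system depends on $V_\delta$. Let $L_a$ be its cost (4.4), with the $V_\delta$-argument omitted, and let $l_a=g$. Its Hamiltonian is

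$$\mathcal H_a=\langle b,p\rangle+\langle x-\lambda y-\mathrm e^{-\lambda\delta}z,p^a\rangle+\langle\sigma,h\rangle-G.$$

The two components of its adjoint equation (4.6) are

$$\begin{aligned}\mathrm dP&=-\{\partial_x\bar{\mathcal H}_a+S\,\partial_z\bar{\mathcal H}_a\}\,\mathrm dt+H_P\,\mathrm dB,&P(T)&=-g_x(\bar X(T),\bar X_a(T)),\\ \mathrm dP^a&=-\partial_y\bar{\mathcal H}_a\,\mathrm dt+H_{P^a}\,\mathrm dB,&P^a(T)&=-g_y(\bar X(T),\bar X_a(T)),\end{aligned}\tag{5.3}$$

and its maximum condition (4.7) is

$$\bar{\mathcal H}_a(t)=\max_{u\in\mathbb U}\mathcal H_a(t,\bar X(t),\bar X_a(t),\bar X_\delta(t),u,P(t),P^a(t),H_P(t))\quad\text{a.e.}\tag{5.4}$$

**Hypothesis 5.1.** Hypotheses 4.1 and 4.2 and the differentiability conditions of Theorem 4.1 hold, with $(x,y,z)$ as the state argument of $b$, $\sigma$ and $G$, and $(x,y)$ as that of $g$.

**Theorem 5.2.** *Assume Hypothesis 5.1 and let $\mathbb U$ be compact. Suppose that $(\bar X,\bar V)\in\mathbb X\times\mathbb X$ and a dual variable $(P,P^a,\dot Q)$ satisfy the equalities in Theorem 5.1(iii), for the costs $L_a$ and $l_a$ just defined. Then $J_a$ has a minimizer $\bar u\in\mathcal U$ for which $\bar X$ is the unique strong solution of (5.2), and for which (5.3) and (5.4) hold.*

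*Proof.* The added drift is linear, so the enlarged system satisfies the hypotheses of Theorem 4.1. Its cost (4.4) does not depend on $V_\delta$, so the conjugate of this cost equals $L_a^*$ when the variable paired with $V_\delta$ is zero. The assumed equalities are therefore (3.7) and (3.8) for the dual variable $((P_T,P_T^a),(\dot P,\dot P^a),(\dot Q,0))$. Theorem 4.1 now applies, and (5.1) gives $\bar V=\bar X_a$. □

**Theorem 5.3.** *Assume Hypothesis 5.1. Let $\bar u\in\mathcal U$ have state $\bar X$ under (5.2), and let $(P,H_P)$ and $(P^a,H_{P^a})$ in $\mathbb L^{2\infty}\times\mathbb L^{22}$ satisfy (5.3) and (5.4). If $\mathcal H_a$, evaluated at these adjoint processes, is concave in $(x,y,z,u)$ a.e., then $\bar u$ minimizes $J_a$.*

*Proof.* Apply Theorem 4.2 to the enlarged system, whose state under $\bar u$ is $(\bar X,\bar X_a)$. □
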